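# Precisely the Tractable Itemset Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A principled way to judge a collection of itemsets is to fit its exponential (hierarchical log-linear) model to the data. Since fitting is hard in general, Tatti's Bayesian itemset score keeps only the decomposable models. We determine how far this restriction can be relaxed.

We classify families of itemsets by their *shape*, the pattern in which the maximal itemsets overlap. On shapes of bounded submodular width, a randomized algorithm approximates the maximum log-likelihood of $N$ transactions to any additive error, and its running time is a polynomial of bounded degree. On every other class of shapes, assuming the Exponential Time Hypothesis, no such algorithm achieves even an error of $N\log N$. The lower bound holds although the algorithm sees the entire dataset.

Under the hyperclique hypothesis, we also show that the decomposable shapes are exactly those that can be fitted in almost linear time. Both lower bounds on the running time extend to the score of a single itemset.

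**Keywords:** itemset mining, log-linear models, maximum entropy, decomposable models, submodular width

## 1. Introduction

Tatti [25] proposed to score an itemset by the posterior probability that it is a parameter of the model behind the data. The natural candidates are the exponential models of downward closed families, and weighing a candidate requires its maximum likelihood. Citing NP-hardness, he restricted the score to decomposable families, whose likelihood has a closed form. This leaves open which of the discarded models really are out of reach.

The usual hardness results do not settle the question. Their input is a list of frequencies or parameters, whereas a data miner holds the transactions, and the transactions can help.

**Example 1.** Let $A$, $B$, $C$ be disjoint groups of a thousand items each, and take all itemsets contained in $A\cup B$, $B\cup C$ or $A\cup C$. The only decomposable family containing this one has $2^{3000}$ itemsets. However, the fitted distribution vanishes on any transaction whose three projections do not all occur in the data. For $N$ rows this leaves at most $N^{3/2}$ transactions, and we can fit the model by listing them.

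The difficulty lies in the transactions that are absent from the data but are not excluded by its marginals.

**Example 2.** Keep the same family, and let each group encode either a blank $*$ or a vertex from one part of a tripartite graph. Write a row such as $(a,b,*)$ for each edge, a row such as $(a,*,*)$ for each vertex, and the row $(*,*,*)$. If the graph has no triangle, the model fits the data perfectly. If $abc$ is a triangle, then the two collections
$$\{(a,b,*),(a,*,c),(*,b,c),(*,*,*)\},\qquad \{(a,b,c),(a,*,*),(*,b,*),(*,*,c)\}$$
have the same marginals, and the fitted distribution moves mass to the unseen row $(a,b,c)$. Thus the likelihood detects triangles.

These examples suggest that fitting a model resembles evaluating a database join. We prove that the two problems have the same frontier of tractability, namely Marx's submodular width [20]. For fitting, the frontier is very sharp. On one side the log-likelihood can be computed to within $\pm1$, and on the other it cannot be computed to within $\pm N\log N$.

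We state this dichotomy in Section 2. Section 3 gives the algorithm and Section 4 gives the lower bound. In Section 5 we generalize Example 2 to characterize the decomposable models by their running time. Sections 6 and 7 contain related work and conclusions. All proofs are in the Appendix.

## 2. Likelihood and the Shape of a Family

A dataset $D$ consists of $N$ binary vectors of length $K$, called transactions. Let $\mathcal F$ be a downward closed family of itemsets containing the singletons. Its *model* consists of the distributions proportional to $\exp\big(\sum_{X\in\mathcal F}r_X\prod_{i\in X}x_i\big)$, together with their limits.

Let $h(\mathcal F,D)$ be the largest entropy of a distribution that has the same marginal as $D$ on every maximal itemset. The maximum log-likelihood is [7, 25]
$$L(\mathcal F,D)=-N\,h(\mathcal F,D).$$
Logarithms are natural unless marked otherwise. Given a list of candidate families, the BIC estimate assigns to $\mathcal F$ the weight
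$$\exp\big(L(\mathcal F,D)-\tfrac12(|\mathcal F|-1)\log N\big).\tag{1}$$
The *score* $sc(X)$ is the fraction of the total weight carried by the families that contain $X$.

A *shape* is a hypergraph $H=(V,E)$ whose $m$ edges cover $V$, with no edge contained in another. We call its vertices *attributes*. Two attributes are adjacent if they share an edge.

A family *has shape* $H$ if the items are partitioned into nonempty blocks $A_v$, $v\in V$, so that the maximal itemsets are the sets $\bigcup_{v\in e}A_v$, $e\in E$. Every family with $m$ maximal itemsets has a shape with at most $2^m$ attributes. A block acts as one categorical variable, so the models of shape $H$ are the hierarchical log-linear models with generating class $H$. An algorithm receives the blocks and the dataset. We write $c_H$ for constants that depend only on $H$.

Given a set $R_e$ of tuples for each edge $e$, the *join* is the set of all $x=(x_v)_{v\in V}$ with $x_e\in R_e$ for every $e$.

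A *tree decomposition* of $H$ is a tree of attribute sets, called bags, such that every edge lies in a bag and the bags containing any given attribute form a subtree. The shape is *decomposable* if it has a tree decomposition whose bags are its edges. The *submodular width* is
$$\operatorname{subw}(H)=\max_b\ \min_{T}\ \max_{U\text{ a bag of }T}b(U).$$
Here $T$ ranges over tree decompositions, and $b$ ranges over monotone submodular functions on the subsets of $V$ with $b(\emptyset)=0$ and $b(e)\le1$ for all $e\in E$. Decomposable shapes have width $1$, and the shape in Example 1 has width $3/2$. Bounded submodular width is strictly more general than bounded treewidth or bounded fractional hypertree width [20].

The *size* of a 3-CNF formula is its number of variables plus its number of clauses. The randomized Exponential Time Hypothesis (ETH) states that, for some $\varepsilon_0>0$, no randomized algorithm decides satisfiability at size $n$ in time $O(2^{\varepsilon_0n})$ [13]. The following is our main result.

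**Theorem 3.**

1. *There is a randomized algorithm that, given a family $\mathcal F$ of shape $H$, a dataset $D$ and $\varepsilon\in(0,1]$, runs in time*
$$c_H\,N^{\operatorname{subw}(H)}\,(NK/\varepsilon)^{O(1)},$$
*where the last exponent is an absolute constant. With probability at least $0.9$ it returns $L(\mathcal F,D)$ to within $\pm\varepsilon$, and a distribution in the model with log-likelihood at least $L(\mathcal F,D)-\varepsilon$.*

2. *Assume ETH. For every $c\ge1$ there is a $w$ such that the following holds for every shape $H$ with $\operatorname{subw}(H)\ge w$. No randomized algorithm running in time $O((NK)^c)$ approximates $L(\mathcal F,D)$ to within $\pm cN\log N$ on families of shape $H$. This remains true if $N\ge|\mathcal F|^c$ is promised.*

Thus, under ETH, a class of shapes can be fitted with a common exponent if and only if its submodular width is bounded.

The size $|\mathcal F|$ can be found by inclusion–exclusion over the maximal itemsets. Part 1 therefore approximates the weights (1), and hence all scores, for any list of candidates of bounded width. The promise in Part 2 shows that the obstacle persists when transactions far outnumber parameters, which is the regime intended for BIC.

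## 3. Fitting Narrow Models

Let $R_e$ be the set of projections of $D$ onto $e$, and let $J$ be the join of these sets. Every distribution with the marginals of $D$ is supported on $J$.

A *cell* is a pair $(e,a)$ with $a\in R_e$. There are $d\le mN$ cells. For $x\in J$ let $S(x)\in\{0,1\}^d$ indicate the $m$ cells of $x$, and let $q$ be the average of $S$ over $D$. For $\theta\in\mathbb R^d$ define
$$Z(\theta)=\sum_{x\in J}e^{\theta\cdot S(x)},\qquad p_\theta(x)=\frac{e^{\theta\cdot S(x)}}{Z(\theta)},\qquad \Phi(\theta)=\log Z(\theta)-\theta\cdot q.$$
The distribution $p_\theta$ belongs to the model and has log-likelihood $-N\Phi(\theta)$. By convex duality, $\inf_\theta\Phi(\theta)=h(\mathcal F,D)$ [26].

### 3.1 Fitting by Sampling

We wish to minimize $\Phi$ while estimating its gradient from samples. The vector $q$ may lie on the boundary of the set of feasible marginals, and our bound on the norm of a nearly optimal $\theta$ is exponential. Over such distances, a small error in the gradient could be ruinous. The next lemma shows that sampling errors are harmless at every distance.

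**Lemma 4.** *Let $\hat q$ be the average of $S$ over $n$ independent samples from $p_\theta$. With probability at least $1-(n+1)^de^{-n\varepsilon}$,*
$$\Phi(\theta')\ge\Phi(\theta)+(\hat q-q)\cdot(\theta'-\theta)-\varepsilon\qquad\text{for all }\theta'\in\mathbb R^d.\tag{2}$$

This justifies the following procedure.

> **Algorithm 1.** Fitting by sampled cuts.
>
> 1. Start the ellipsoid method on a ball of exponential radius.
> 2. At each center $\theta$, estimate $\Phi(\theta)$, compute $\hat q$ from fresh samples, and keep the half-space $(\hat q-q)\cdot(\theta'-\theta)\le0$.
> 3. After polynomially many steps, or once $\hat q=q$, return the center with the smallest estimate.

**Theorem 5.** *Suppose that, for rational $\theta$, we can sample from $p_\theta$ to within total variation $\eta$, and can estimate $\log Z(\theta)$ to within $\pm\varepsilon$ with probability $1-\eta$. Suppose that each task takes time $T$ times a polynomial in $1/\varepsilon$, $\log(1/\eta)$ and the encoding length of $\theta$.*

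*Then Algorithm 1 runs in time $T\cdot(mNK/\varepsilon)^{O(1)}$. With probability at least $0.9$ it returns $h(\mathcal F,D)$ to within $\pm\varepsilon$, and a vector $\theta$ with $\Phi(\theta)\le h(\mathcal F,D)+\varepsilon$.*

### 3.2 Sampling from a Join

A single tree decomposition with small tables need not exist, but several together can cover the join. This idea is due to Marx [20]. We use the version of Abo Khamis, Ngo and Suciu, with their polylogarithmic factor bounded by $c_HN$.

**Theorem 6 ([1]).** *Given sets $R_e$ of at most $N$ tuples each, one can compute in time $c_HN^{\operatorname{subw}(H)+1}$ at most $c_H$ tree decompositions of $H$, with a table of tuples for each bag, that have the following property. If $J_i$ is the join of the tables of the $i$th decomposition, then the join of the sets $R_e$ equals $\bigcup_iJ_i$.*

Each $J_i$ can be sampled by dynamic programming, and rejection removes the overlaps. Together with Theorem 5, this gives Part 1 of Theorem 3.

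## 4. Hardness of Wide Models

A reduction must write down a dataset without knowing a solution to the problem that it encodes. In Example 2 the unknown triangle affects only a few rows, so it barely changes the entropy. For a large effect, the unknown transactions should have the *same marginals* as the known ones. We achieve this by running a secret-shared computation inside the shape, arranged so that no edge learns anything about its input.

### 4.1 Finding the Parties

An *embedding* of a graph $G$ into $H$ assigns to each vertex $u$ a nonempty connected set $\psi(u)$ of attributes, such that $\psi(u)\cup\psi(u')$ is connected whenever $uu'$ is an edge. Its *depth* is the largest number of vertices whose sets meet a single edge of $H$. We use the following consequence of Theorems 5.1 and 6.1 of Marx, whose edge depth bounds our depth from above.

**Theorem 7 ([20]).** *For every $\delta>0$ there is a $w$ such that, if $\operatorname{subw}(H)\ge w$, then every sufficiently large cubic graph $G$ has an embedding into $H$ of depth at most $\delta|V(G)|$.*

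From an embedding we extract many edges that can communicate, while any one edge overhears only a few of them.

**Lemma 8.** *For every $C$ there is a $w$ with the following property. If $\operatorname{subw}(H)\ge w$, then there are integers $t\ge1$ and $k\ge Ct^7$, edges $e_1,\dots,e_k$ (not necessarily distinct), and a random tuple $(P_1,\dots,P_k)$ of attribute sets, drawn uniformly from a finite list, such that*

1. *each $P_i$ meets $e_i$, and each $P_i\cup P_j$ is connected;*
2. *$\sum_i\Pr[P_i\text{ meets }f]\le t$ for every edge $f$.*

### 4.2 Hiding a Formula

We treat the edges $e_i$ as parties that jointly verify a secret assignment. They accept either a satisfying assignment or one trivial assignment. The dataset records runs on the trivial assignment only, but its marginals are consistent with all accepted assignments. The fitted entropy therefore counts them. Write $\#\varphi$ for the number of satisfying assignments of a formula $\varphi$.

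**Theorem 9.** *For every $\delta>0$ there is a $w$ such that the following holds for each fixed $H$ with $\operatorname{subw}(H)\ge w$. From a 3-CNF formula $\varphi$ of sufficiently large size $n$, one can construct in expected time $O(2^{\delta n})$ a family $\mathcal F$ of shape $H$, a dataset $D$ and an integer $\rho$, such that $K\le c_Hn$, both $|\mathcal F|$ and $N$ are at most $2^{\delta n}$, and*
$$h(\mathcal F,D)=\rho\log2+\log(1+2^n\,\#\varphi).$$

Satisfiability changes the entropy by at least $\delta^{-1}\log N$. This gives Part 2 of Theorem 3.

## 5. Decomposable Models

Theorem 3 shows that decomposability is not necessary for polynomial time. We now show that it is necessary for almost linear time.

Call a shape *inseparable* if it has at least two edges and $V\setminus f$ is connected for every edge $f$. Example 2 extends to all such shapes, with a dataset of linear size.

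**Theorem 10.** *Let $H$ be inseparable. Given nonempty sets $R_e$ with $M$ tuples in total, one can construct in time $c_HM^{1+o(1)}$ a family $\mathcal F$ of shape $H$ and a dataset $D$ of $n\le2^mM$ distinct transactions. If the join is empty, then $h(\mathcal F,D)=\log n$. Otherwise, $h(\mathcal F,D)\ge\log n+2^{-m}/n$.*

We use the *hyperclique hypothesis* in the following form. For no $k\ge3$ can a randomized algorithm decide in time $M^{1+o(1)}$ whether a $(k-1)$-uniform hypergraph with $M$ edges contains a clique on $k$ vertices. The case $k=3$ is triangle detection.

**Corollary 11.** *Assume the hyperclique hypothesis. On families of a fixed shape $H$, the value $L(\mathcal F,D)$ can be approximated to within $\pm1$ in time $(NK)^{1+o(1)}$ if and only if $H$ is decomposable.*

One might hope to compute scores without computing likelihoods. This already fails when we only ask whether one short itemset should be added to a model.

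**Corollary 12.** *Consider approximating $sc(X)$ to within $\pm1/3$, where $|X|\le m$ and the only candidates are a family $\mathcal F$ of shape $H$ and the family $\mathcal F\cup2^X$.*

1. *Under the hyperclique hypothesis, this is impossible in time $(NK)^{1+o(1)}$ for every nondecomposable $H$.*
2. *Under ETH, for every $c$ it is impossible in time $O((NK)^c)$ for every $H$ of sufficiently large submodular width.*

## 6. Related Work

The classical way to fit a nondecomposable model is iterative scaling on a junction tree [16], whose cost is exponential in the number of items in a clique. Mampaey, Vreeken and Tatti [19] fit short lists of itemsets by grouping equivalent transactions. Their lists need not be downward closed, and their cost is exponential in the length of the list.

Tatti [24] proved hardness for queries based on itemset frequencies. Bresler, Gamarnik and Shah [4] and Montanari [21] proved that estimating parameters from sufficient statistics is hard. Chandrasekaran, Srebro and Harsha [5] studied the hardness of inference from given parameters on graphs of unbounded treewidth. In those problems the algorithm does not receive a dataset. To our knowledge, the tractable shapes had not been characterized for fitting to explicit data.

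Singh and Vishnoi [22] reduce entropy maximization to approximate counting by the ellipsoid method, with a running time that grows as the marginals approach the boundary. Straszak and Vishnoi [23] treat the boundary using exact counting. Domke [10] uses sampling within a restricted parameter set. Theorem 5 uses sampling and needs neither interior marginals nor restricted parameters. Its key step, Lemma 4, is an application of the method of types [8].

Marx [20] proved the submodular width dichotomy for joins, and Theorems 6 and 7 are the deep external inputs to our proofs. Lemma 8 is related to his concurrent flows between cliques. Corollary 11 is the statistical counterpart of Brault-Baron's characterization of the joins that can be decided in linear time [3].

The proof of Theorem 9 combines several tools from cryptography. These are products of additive shares [15], masked sums [6], packed secret sharing [11], and private transmission along many paths [9]. Certifying a statement by a simulated private protocol is an idea of Ishai et al. [14].

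## 7. Conclusions

We asked which exponential models can be used for scoring itemsets. Under standard hypotheses, the decomposable shapes are those that can be fitted in almost linear time, and the classes of bounded submodular width are those that can be fitted with a bounded exponent. Beyond them, even a very crude estimate of the likelihood is intractable.

Our classification lets the blocks grow freely, so it does not determine the cost of each individual binary family. It also leaves open the exact exponent of a given shape. Finally, Algorithm 1 has a large polynomial overhead, and a practical method with the same reach remains to be found.

## Appendix

## A. Proofs for Section 3

**Proof of Lemma 4.** The vector $\hat q$ takes at most $(n+1)^d$ values. Suppose that the value $a$ violates (2) at some $\theta'$, that is,
$$\log Z(\theta')-\log Z(\theta)-a\cdot(\theta'-\theta)<-\varepsilon.$$
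Then every sample sequence with average $a$ satisfies $\prod_ip_\theta(x_i)\le e^{-n\varepsilon}\prod_ip_{\theta'}(x_i)$. Summing over these sequences gives $\Pr[\hat q=a]\le e^{-n\varepsilon}$. A union bound over $a$ proves the lemma. ∎

**Proof of Theorem 5.** Write $h=h(\mathcal F,D)$, and assume that $1/\varepsilon$ is an integer. We obtain an error of $O(\varepsilon)$, which suffices after rescaling.

We first bound the radius. Choose $\theta^\circ$ with $\Phi(\theta^\circ)\le h+\varepsilon$. Adding a constant to all coordinates of one edge does not change $\Phi$, so we may assume that $Z(\theta^\circ)=1$.

For $x\in J$, let $u_x$ be $\max\{\theta^\circ\cdot S(x),\log(\varepsilon/|J|)\}$ rounded up to a multiple of $\varepsilon$. Let $u$ be $\theta^\circ\cdot q=-\Phi(\theta^\circ)$ rounded down to a multiple of $\varepsilon$. Then $\theta^\circ$ satisfies the system
$$\theta\cdot S(x)\le u_x\quad(x\in J),\qquad \theta\cdot q\ge u.$$
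Since $|J|\le N^m$, each inequality has encoding length polynomial in $m$, $N$ and $\log(1/\varepsilon)$. Hence the system has a solution $\theta^*$ of polynomial encoding length, regardless of the number of inequalities [12].

We have $Z(\theta^*)\le e^\varepsilon(1+\varepsilon)$, and so $\Phi(\theta^*)\le h+4\varepsilon$. The function $\Phi$ is $2\sqrt m$-Lipschitz. Thus $\Phi\le h+5\varepsilon$ on the ball $B$ of radius $\varepsilon/(2\sqrt m)$ around $\theta^*$.

Run the central-cut ellipsoid method [12] from a ball that is large enough to contain $B$. Its centers have polynomial encoding length, and after polynomially many steps the kept half-spaces cannot all contain $B$.

By Lemma 4, polynomially many samples per step ensure that, with probability at least $0.9$, inequality (2) holds at every center and every estimate of $\Phi$ is within $\varepsilon$. Here we take $\eta$ small enough for a union bound over all calls.

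At some center $\theta$ there is then a point $\theta'\in B$ with $(\hat q-q)\cdot(\theta'-\theta)\ge0$. This includes the case $\hat q=q$. By (2), $\Phi(\theta)\le h+6\varepsilon$. Since $\Phi\ge h$ everywhere, the smallest estimate is within $7\varepsilon$ of $h$, and the returned center has $\Phi\le h+8\varepsilon$. ∎

**Proof of Theorem 3, Part 1.** Replace the attribute values by short identifiers, and write $J=J_1\cup\dots\cup J_r$ by Theorem 6.

Every edge lies in a bag, so the weight $e^{\theta\cdot S(x)}$ factorizes over each decomposition. Dynamic programming on the tables gives the total weight $Z_i$ of $J_i$, and lets us sample from $J_i$ in proportion to weight.

Following [17], choose $i$ with probability proportional to $Z_i$, sample $x\in J_i$, and accept if $i$ is the least index with $x\in J_i$. An accepted sample has distribution $p_\theta$. The acceptance probability is $Z(\theta)/\sum_iZ_i\ge1/r$. Therefore $O(r\varepsilon^{-2}\log(1/\eta))$ trials give both a sample and the required estimate of $\log Z(\theta)$.

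The dynamic programs only add, multiply and divide nonnegative numbers. Floating-point numbers with polynomially many bits in the mantissa and the exponent thus make the rounding error negligible. Apply Theorem 5 with accuracy $\varepsilon/N$. ∎

## B. Proofs for Section 4

We say that a graph has *expansion* $\beta$ if at least $\beta|A|$ edges leave every set $A$ containing at most half of the vertices. We need a standard pruning fact.

**Lemma 13.** *Let $G$ have $n$ vertices, maximum degree at most $3$ and expansion $\beta\le1$. If $|W|\le\beta n/100$, then $G-W$ has an induced subgraph with at least $n/2$ vertices and expansion $\beta/2$.*

**Proof.** Starting from $G-W$, repeatedly remove a set that violates expansion $\beta/2$. If $A$ is the union of the removed sets, then at most $3|W|+\beta|A|/2$ edges of $G$ leave $A$.

Suppose that $|A|$ exceeds $n/8$ at some point. When this first happens, $|A|\le9n/16$, so at least $\frac79\beta|A|$ edges leave $A$. The two bounds give $|A|\le10.8|W|/\beta<n/8$, a contradiction. Hence the process stops with at least $n/2$ vertices left. ∎

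**Proof of Lemma 8.** Fix $\beta_0\in(0,1]$ such that arbitrarily large cubic graphs have expansion $\beta_0$. Let $\delta\le\beta_0/200$ be small. By Theorem 7, one such graph $G_0$, with $n_0$ vertices, has an embedding $\psi$ of depth at most $\delta n_0$.

*Choosing the edges.* We proceed in rounds. In round $\ell\ge0$ we have an induced subgraph $G$ of $G_0$ with
$$n\ge2^{-\ell}n_0\text{ vertices},\qquad\text{expansion }\beta=2^{-\ell}\beta_0,\qquad\text{depth at most }\Delta=2^{-10\ell}\delta n_0.$$
Since $G$ is nonempty, $\Delta\ge1$. Put
$$k=\left\lfloor\frac{\beta n}{100\Delta}\right\rfloor\ge\left\lfloor\frac{2^{8\ell}\beta_0}{100\delta}\right\rfloor,\qquad s=\lceil2^{-10}\Delta\rceil\le\Delta.\tag{3}$$
Greedily choose up to $k$ disjoint sets $W_i\subseteq V(G)$ of size $s$, together with edges $e_i$ of $H$, such that $\psi(u)$ meets $e_i$ for all $u\in W_i$.

Suppose that we get stuck before reaching $k$ sets. Their union $W$ has size at most $\beta n/100$, and the embedding of $G-W$ has depth at most $s-1<2^{-10}\Delta$. Lemma 13 then supplies the graph for round $\ell+1$. Because $\Delta$ cannot fall below $1$, some round produces $k$ sets. Fix that round.

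*Choosing the sets.* Contract each $W_i$ to a terminal. A cut with $a\le k/2$ terminals on one side has at least $as$ original vertices on each side, and therefore at least $\beta sa$ edges.

The Leighton–Rao theorem for product flows [18] states that, under this cut condition, there are random paths $Q_{ij}$ between the terminals such that, for independent uniform $i$ and $j$, each edge lies on $Q_{ij}$ with probability $O(\log k/(\beta sk))$. The probabilities solve a linear program and can be taken rational.

Choose one uniform $j$. For $i\ne j$, let $P_i$ be the union of the sets $\psi(u)$ over the original endpoints $u$ of the edges of $Q_{ij}$. Let $P_j$ consist of one attribute of $e_j$.

Each $P_i$ is connected, because the sets of any two vertices of the same $W_a$ both meet $e_a$. Each $P_i$ meets both $e_i$ and $e_j$. This proves Property 1.

Fix an edge $f$ of $H$. At most $3\Delta$ edges of $G$ have an endpoint whose set meets $f$. Therefore
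$$\sum_i\Pr[P_i\text{ meets }f]\le1+3\Delta k\cdot O\!\left(\frac{\log k}{\beta sk}\right)=O(2^\ell\log k).$$
By (3) we may take $t=O(k^{1/8}\log k)$, with an absolute constant. Also by (3), $k\to\infty$ as $\delta\to0$. Hence $k\ge Ct^7$ when $\delta$ is small enough. ∎

**Proof of Theorem 9.** Apply Lemma 8 with a large constant $C$, and call $1,\dots,k$ the *parties*. Let the list of outcomes have even length $r$. Constants in $O(\cdot)$ are absolute in this proof, and we assume $n\ge k$.

*Step 1: equations.* Add $n$ unused variables to $\varphi$. We build a system over $\mathbb F_2$ with a flag $y$.

- For each variable $x_i$, include the equation $x_i(1+y)=0$.
- Associate $y+x_i$ with the literal $x_i$, and $x_i$ with the literal $\neg x_i$. For a clause with associated expressions $l_1,l_2,l_3$, add a new variable $z$ and the equations $z+l_1l_2=0$ and $zl_3=0$.

The only solution with $y=0$ is the zero vector. The solutions with $y=1$ correspond to the satisfying assignments. Thus we have $O(n)$ quadratic equations, each in at most four variables, with $1+2^n\#\varphi$ solutions.

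*Step 2: messages.* Put $\sigma=8t+1$, and write each variable as a sum of $\sigma$ *shares*. Each equation takes the form $\sum_{a,b=1}^\sigma\mu_{ab}=0$, where $\mu_{ab}$ depends only on the $a$th and $b$th shares of its variables.

Form $\lfloor k/\sigma^2\rfloor$ disjoint groups of $\sigma^2$ parties, and divide the equations evenly among the groups. Index the members of a group by pairs $(a,b)$. Member $(a,b)$ *holds* shares $a$ and $b$ of every variable in the equations of its group.

A *message bit* belongs to two parties. We introduce two kinds, with a check for each.

- For each share, order its holders and give each consecutive pair one bit. A holder checks that its bits for this share agree, and uses them as the value of the share.
- For each equation, give each pair of members of its group one *mask* bit. Member $(a,b)$ checks that its masks sum to $\mu_{ab}$.

We use the following fact. On a connected graph, prescribed vertex sums of edge bits can be realized if and only if they add up to zero. In that case the bits outside a spanning tree are free and determine the others.

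It follows that a choice of message bits passing all checks corresponds to a solution of the system together with an arbitrary choice of *free bits*. The free bits are $\sigma-1$ shares of each variable and the masks outside a fixed spanning tree for each equation.

A group has $O(\sigma^2n/k)$ equations. Each party therefore has at most $B=O(t^4n/k)$ message bits. For a fixed solution, these depend on $O(t^6n/k)$ free bits.

*Claim.* Fix a set $I$ of at most $4t$ parties. If the free bits are uniform, then the joint distribution of the message bits of the parties in $I$ does not depend on the solution.

Indeed, these parties hold fewer than $\sigma$ shares of any variable, so their shares are independent and uniform. Now condition on all shares and consider one equation. The members of its group outside $I$ form a nonempty complete graph. By the fact above, every choice of the masks incident with $I$ that passes the checks of $I$ has the same positive number of extensions. Hence these masks are uniform subject to the checks of $I$, which involve only shares held by $I$. The masks of different equations are conditionally independent. This proves the claim.

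*Step 3: items.* Take a field of characteristic two with at least $2r$ elements. For each pair $i<j$, split its $B_{ij}$ message bits into packets of $r/2$ field elements. Fill the last packet with zeros, and let party $i$ check these zeros.

Encode a packet by a polynomial of degree less than $r$ whose values at $r/2$ fixed points form the packet. Its values at $r$ other fixed points are the *symbols*, and the first $r/2$ symbols form the *pad*. By interpolation, the map from a packet and a pad to the symbols is a linear bijection. For a fixed packet and a uniform pad, any $r/2$ symbols are jointly uniform.

For the $\omega$th outcome of $(P_1,\dots,P_k)$, choose a shortest path from $e_i$ to $e_j$ within $P_i\cup P_j$. Store a copy of the $\omega$th symbol of each packet at every attribute on this path. The stored bits are the items. An attribute that stores nothing receives one item, required to be zero. This defines $\mathcal F$, and $K\le c_Hn$.

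Fix an edge $f$ and put $\pi_i=\Pr[P_i\text{ meets }f]$. The edge sees at most a fraction $\pi_i+\pi_j$ of the symbols of each packet of the pair $i,j$. The number of distinct symbol bits that it sees is thus at most
$$\sum_{i<j}(\pi_i+\pi_j)\,2B_{ij}+c_H\le2tB+c_H.\tag{4}$$
The paths are induced, so $f$ contains at most two attributes of each. Hence every maximal itemset has at most $4tB+c_H$ items.

*Step 4: marginals.* Let $\mathcal S$ be the set of transactions in which all copies agree, the filler items are zero, and the decoded messages pass all checks. These conditions can be tested edge by edge. Consecutive attributes of a path share an edge, and $e_i$ sees every symbol of party $i$. Consequently, any distribution that has the same edge marginals as a distribution on $\mathcal S$ is itself supported on $\mathcal S$.

Let $\rho$ be the total number of free bits and pad bits. Then $\mathcal S$ is a disjoint union of sets $\mathcal S_u$ of size $2^\rho$, one for each solution $u$.

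Fix an edge $f$ and let $I_f=\{i:\pi_i>1/4\}$, so that $|I_f|\le4t$. If $i,j\notin I_f$, then $f$ sees at most half of the symbols of each of their packets. With uniform pads, these symbols are uniform and independent of all messages and all other packets.

Thus, given the messages, the distribution of the items in $f$ depends only on the message bits of $I_f$. By the claim, the uniform distributions on all the sets $\mathcal S_u$ have the same marginal on $f$. The uniform distribution on $\mathcal S$ has this marginal too.

*Step 5: the dataset.* It remains to reproduce these marginals with few transactions from $\mathcal S_0$. For each edge $f$, consider two linear maps over $\mathbb F_2$:

- the projection of the free bits onto those that determine the message bits of $I_f$;
- the map giving the contribution of the pads to the symbols seen by $f$.

By Step 2 and (4), both maps have rank at most $\kappa=O(t^7n/k)+c_H$.

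Put $\kappa'=\kappa+\lceil\log_2m\rceil+2$. Choose two uniformly random linear maps from $\mathbb F_2^{\kappa'}$, one into the space of free bits and one into the space of pads. Each of the $2m$ maps above loses rank upon composition with probability at most $2^{\kappa-\kappa'}$. So with probability at least $1/2$ none of them does. We test this and repeat until it holds.

Let $D$ list the transactions of $\mathcal S_0$ obtained from all $N=4^{\kappa'}$ pairs of inputs to the two random maps. Fix $f$ and draw a uniform row of $D$. Given the messages, the contribution of the pads has the same distribution as for uniform pads. The message bits of $I_f$ have the same distribution as for uniform free bits. By Step 4, $D$ therefore has exactly the edge marginals of the uniform distribution on $\mathcal S$.

Every distribution with these marginals is supported on $\mathcal S$, and the uniform one has the largest entropy. Hence
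$$h(\mathcal F,D)=\log|\mathcal S|=\rho\log2+\log(1+2^n\#\varphi).$$
Finally, $N$, $|\mathcal F|$ and the expected running time are at most $c_H2^{O(n/C)}n^{O(1)}$. Taking $C$ large in terms of $\delta$ proves the theorem. ∎

**Proof of Theorem 3, Part 2.** Apply Theorem 9, and repeat each row $\lceil|\mathcal F|^c\rceil$ times. This preserves $h$ and gives $|\mathcal F|^c\le N\le2^{(c+1)\delta n+1}$.

An error of $cN\log N$ in $L$ is an error of $c\log N$ in $h$. When $\delta$ is small in terms of $c$, this is less than $\frac12n\log2$ for large $n$. Comparing the estimate with $\rho\log2$ then decides whether $\varphi$ is satisfiable.

The total time is $c_H2^{c(c+1)\delta n}n^{O(c)}$, which contradicts ETH if $c(c+1)\delta<\varepsilon_0$. ∎

## C. Proofs for Section 5

**Proof of Theorem 10.** We use one *control bit* $b_f$ for each edge $f$. Attribute $v$ stores the bits $b_f$ with $v\notin f$, each as a separate item. If all these bits are zero, it also stores a value. Otherwise it stores a blank. For $b\in\{0,1\}^E$, the attributes that carry values are therefore
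$$V_b=\bigcap_{f:\,b_f=1}f,\qquad V_0=V.$$
Write $[b,a]$ for the transaction with control bits $b$ whose values on $V_b$ are taken from the tuple $a$. Let $D$ consist of the distinct transactions $[b,a]$ such that $b_e=1$ and $a\in R_e$ for some edge $e$.

An edge $e$ does not see $b_e$. It sees every other control bit, since it is not contained in another edge.

We first determine the transactions $x$ whose projections onto all edges occur in $D$. Adjacent attributes outside $f$ agree on $b_f$, and $V\setminus f$ is connected. Hence $x=[b,a]$ for some $b$ and $a$. There are two cases.

- Suppose that $b_e=1$ for some $e$. Choose a row $[b',a']$ of $D$ that agrees with $x$ on $e$, where $b'_f=1$ and $a'\in R_f$. Then $b'$ equals $b$ except possibly at $e$, so $b_f=1$. Since $V_b\subseteq e$, we have $x=[b,a']\in D$.
- Suppose that $b=0$. A row that agrees with $x$ on $e$ must have $b_e$ as its only nonzero control bit. Hence $a_e\in R_e$ for every $e$, and $a$ belongs to the given join.

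If the join is empty, every distribution with the marginals of $D$ is therefore supported on $D$, and $h=\log n$.

Now let $a$ belong to the join. The $2^m$ transactions $[b,a]$ are distinct, and all except $[0,a]$ lie in $D$. Flipping $b_e$ does not change the projection onto $e$.

Put $\gamma=2^{-m}$. Starting from the uniform distribution on $D$, add $(-1)^{|b|}\gamma/n$ to the probability of each $[b,a]$. This preserves all edge marginals. Using $(1+z)\log(1+z)\le z+z^2$, the new entropy is at least
$$\log n-\frac1n\Big(\gamma\log\gamma-\gamma+2^m\gamma^2\Big)=\log n+\frac{\gamma\log(1/\gamma)}{n}\ge\log n+\frac{2^{-m}}n.$$
This proves the theorem. ∎

The *trace* of $H$ on $U\subseteq V$ is the shape formed by the maximal sets among $e\cap U$, $e\in E$. An instance for a trace becomes an instance for $H$, with the same fitted entropy, when each remaining attribute is given one constant item.

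**Proof of Corollary 11.** For a decomposable shape, $h$ is the sum of the empirical entropies of the edges minus those of the separators [25]. These can be computed by sorting.

Otherwise, by [2], the adjacency graph of $H$ has a chordless cycle of length at least four, or a clique that lies in no edge. In the first case the trace on the cycle is that cycle. In the second case take a minimal such clique, of size $k\ge3$. The trace on it consists of all its $(k-1)$-subsets. Both traces are inseparable.

Joins on a cycle detect triangles, by placing the graph on three edges and the equality relation on the others. Joins on the second trace detect $k$-cliques in $(k-1)$-uniform hypergraphs. In both cases the number of tuples is linear in the input.

Apply Theorem 10 to the trace and repeat every row $3\cdot2^m$ times. Then $L=-N\log n$ if the join is empty, and $L\le-N\log n-3$ otherwise. An estimate to within $\pm1$ distinguishes these cases. ∎

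**Proof of Corollary 12.** Apply Theorem 10 to an inseparable trace of $H$, and let $X$ contain one copy of each control bit. No edge sees all of these bits, so $X\notin\mathcal F$. Thus $\mathcal F'=\mathcal F\cup2^X$ satisfies $1\le|\mathcal F'|-|\mathcal F|<2^m$. The marginal on $X$ excludes $b=0$, so $h(\mathcal F',D)=\log n$.

Repeat each row $r$ times, where $4^m\log N\le r\le c_H\log(2M)$. By (1), the logarithm of the odds of $\mathcal F'$ against $\mathcal F$ is
$$N\big(h(\mathcal F,D)-\log n\big)-\tfrac12(|\mathcal F'|-|\mathcal F|)\log N.$$
The first term is zero if the join is empty, and at least $2^m\log N$ otherwise. Hence $sc(X)\le N^{-1/2}$ in the first case and $sc(X)\ge1-N^{-1/2}$ in the second. The score therefore decides whether the join is empty. Part 1 follows as in Corollary 11.

For Part 2, we show that a shape of width greater than $1$ has an inseparable trace of at least the same width. Suppose that $V\setminus f$ is disconnected, and let $U$ be one of its components. Every edge lies in $f\cup U$ or in $V\setminus U$.

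A function admissible in the definition of $\operatorname{subw}(H)$ restricts to admissible functions for the traces on these two sets. Tree decompositions of the two traces can be joined at bags containing $f$. Hence one of the traces has width at least $\operatorname{subw}(H)$, and induction on $|V|$ gives the required trace.

Finally, Marx [20, Section 7] shows that, for every $\delta>0$ and every fixed shape of sufficiently large width, satisfiability at size $n$ reduces in time $O(2^{\delta n})$ to deciding whether a join of that shape is empty. Taking $\delta$ small in terms of $c$ proves Part 2. ∎
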